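# EXPONENTIAL MOMENTS AND MODERATE DEVIATIONS FOR LINEAR SPECTRAL STATISTICS OF LARGE-DIMENSIONAL SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $B_n=N^{-1}T_n^{1/2}X_nX_n^*T_n^{1/2}$, where the $n\times N$ matrix $X_n$ has i.i.d. standardized entries with finite fourth moment, $T_n$ is nonrandom, nonnegative definite and bounded in norm, and $n/N\to c>0$. For $f\in C^3$ with compactly supported derivative, it is shown that
$$\log \mathsf E\exp\{a_n(\operatorname{tr}f(B_n)-\mathsf E\operatorname{tr}f(B_n))\}=\tfrac12a_n^2\big(\operatorname{Var}\operatorname{tr}f(B_n)+o(1)\big)$$
whenever $1\le a_n=o(n)$ and an explicit condition linking $a_n$ to the tail of the entries holds. The condition is automatic for bounded $a_n$. Hence, for test functions in this class, the central limit theorem of Bai and Silverstein holds with convergence of all exponential moments. For sub-Gaussian entries every $a_n=o(n)$ is allowed, which gives moderate deviations in the whole range. If $n^{-1}\operatorname{tr}T_n$ stays away from zero, the condition is also necessary for the expansion to hold for all such $f$.

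*Key words and phrases.* Linear spectral statistics, random matrix, moderate deviations, Laplace transform, quadratic forms.

## 1. Introduction.

Many tests on large covariance matrices use a sum $\sum_jf(\lambda_j)$ over the sample eigenvalues and are calibrated by its normal limit. A limit in distribution describes only deviations of bounded size. When very many tests are run together, or error probabilities are compared on an exponential scale, one needs to know how far into the tail the normal law remains a correct guide.

The simplest example is the trace. For an $n\times N$ matrix $X$ with i.i.d. standardized entries, $\operatorname{tr}(XX^*/N)=N^{-1}\sum|X_{ij}|^2$ is a sum of independent terms. Classical theory [see Eichelsbacher and Löwe (2003)] determines the sequences $a_n\to\infty$ for which a deviation of size $a_n$ has the Gaussian exponential rate, and the answer depends on the tail of $X_{11}$. Nonlinear functions of the eigenvalues have no such representation. This paper answers the same question for them.

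Let $B_n=N^{-1}T_n^{1/2}X_nX_n^*T_n^{1/2}$ and assume:

(a) The entries of the $n\times N$ matrix $X_n$ are independent copies of a fixed complex variable $\xi$ with $\mathsf E\xi=0$, $\mathsf E|\xi|^2=1$ and $\mathsf E|\xi|^4<\infty$, and $c_n=n/N\to c\in(0,\infty)$.

(b) $T_n$ is nonrandom, Hermitian and nonnegative definite, and $\sup_n\|T_n\|<\infty$.

Suppose for the moment that the spectral distribution $H_n$ of $T_n$ converges weakly to $H$. Put $G_n=n(F^{B_n}-F^{c_n,H_n})$, where $F^{B_n}$ is the spectral distribution of $B_n$ and $F^{c_n,H_n}$ is the generalized Marčenko–Pastur law. Let $f$ be analytic on an open interval containing
$$\Big[\liminf_n\lambda_{\min}^{T_n}I_{(0,1)}(c)(1-\sqrt c)^2,\ \limsup_n\lambda_{\max}^{T_n}(1+\sqrt c)^2\Big].\tag{1.1}$$
Theorem 1.1 of Bai and Silverstein (2004) states that $\int f\,dG_n$ is tight. It also states that $\int f\,dG_n$ converges weakly to a Gaussian variable $X_f$ in two cases:

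- (RG) $\xi$ and $T_n$ are real and $\mathsf E\xi^4=3$;
- (CG) $\mathsf E\xi^2=0$ and $\mathsf E|\xi|^4=2$.

The mean and variance of $X_f$ are explicit contour integrals, given by (1.6) and (1.7) of that paper.

Later work has mainly weakened the hypotheses. The restrictions on the fourth moment and on $f$ were relaxed by Pan and Zhou (2008), Lytova and Pastur (2009) and Shcherbina (2011). Najim and Yao (2016) obtained Gaussian fluctuations about the mean under (a) and (b) for $f\in C^3$. Recent extensions treat separable models [Ren, Han, Yang and Chen (2026)] and dependent coordinates [Yin and Zhou (2026)]. All of these are statements about convergence in distribution. Here the conclusion is strengthened instead.

Let $\mathcal D$ be the class of real $f\in C^3(\mathbb R)$ for which $f'$ has compact support. Write
$$L_n(f)=\operatorname{tr}f(B_n),\qquad \bar L_n(f)=L_n(f)-\mathsf EL_n(f),\qquad \sigma_n^2(f)=\operatorname{Var}L_n(f).$$
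Since $\bar L_n(f)=O(n)$, the moderate range consists of the scales $a_n=o(n)$. With $W_n=\min(|\xi|^2,n)$, the relevant condition on the scale is
$$\sup_n\mathsf E\big[W_n^2\exp(Ca_nW_n/n)\big]<\infty\qquad\text{for every }C>0.\tag{1.2}$$

**THEOREM 1.1.** *Assume* (a) *and* (b). *Let $1\le a_n=o(n)$ satisfy* (1.2). *Then:*

(i) *For every $f\in\mathcal D$, the sequence $\sigma_n^2(f)$ is bounded and*
$$\log\mathsf E\exp\{a_n\bar L_n(f)\}=\tfrac12a_n^2\big(\sigma_n^2(f)+o(1)\big).\tag{1.3}$$

(ii) *Suppose that $a_n\to\infty$, that $f_1,\dots,f_k\in\mathcal D$, and that the covariance matrix of $(L_n(f_j))_{j\le k}$ converges to $\Sigma$. Then $a_n^{-1}(\bar L_n(f_j))_{j\le k}$ satisfies the large deviation principle with speed $a_n^2$ and rate function $y\mapsto\sup_{t\in\mathbb R^k}(t^Ty-\frac12t^T\Sigma t)$.*

Condition (1.2) cannot be weakened.

**THEOREM 1.2.** *Assume* (a), (b) *and $\liminf_n n^{-1}\operatorname{tr}T_n>0$. Let $a_n\to\infty$ with $a_n=o(n)$, and suppose that* (1.2) *fails. Then there are $f\in\mathcal D\cap C^\infty$ and $C<\infty$ such that, for all large $y$,*
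$$\limsup_n a_n^{-2}\log\mathsf P\big(\bar L_n(f)\ge ya_n\big)\ge-Cy\log y.$$
*In particular,* (1.3) *fails for some multiple of $f$.*

Section 5 verifies the following ranges.

| Assumption on $\xi$ | (1.2) holds for |
|---|---|
| (a) alone | all bounded $a_n$ |
| $\mathsf E\lvert\xi\rvert^{p}<\infty$ for some $p>4$ | all $a_n=o(\log n)$ |
| $\mathsf E\exp(b\lvert\xi\rvert^\alpha)<\infty$ for some $b>0$, where $0<\alpha\le2$ | all $a_n=o(n^{\alpha/2})$ |

The last two ranges are exact when the tail of $|\xi|$ is bounded below by a function of the same type. For the statistics of Bai and Silverstein we obtain the following.

**COROLLARY 1.1.** *Assume* (a), (b) *and $H_n\to H$ weakly. Let $f\in\mathcal D$ be analytic on an open interval containing* (1.1). *Then $\sup_n\mathsf E\exp(t\int f\,dG_n)<\infty$ for every real $t$. In the cases* (RG) *and* (CG),
$$\mathsf E\exp\Big(t\int f\,dG_n\Big)\to\exp\big(t\,\mathsf EX_f+\tfrac12t^2\operatorname{Var}X_f\big).$$
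*If in addition $\operatorname{Var}X_f>0$, $a_n\to\infty$, $a_n=o(n)$ and* (1.2) *holds, then*
$$a_n^{-2}\log\mathsf P\Big(\int f\,dG_n\ge ya_n\Big)\to-\frac{y^2}{2\operatorname{Var}X_f},\qquad y>0.$$

A function analytic near (1.1) can be altered outside a neighborhood of that interval so as to lie in $\mathcal D$, and this does not change the weak limit. Some restriction at infinity is needed for exponential moments, as $f(x)=x$ with heavy-tailed $\xi$ shows. Our tail estimates are logarithmic; we make no claim about ratios of tail probabilities.

Convergence of Laplace transforms, in the manner of the strong Szegő theorem, was proved for invariant ensembles by Johansson (1998). The closest moderate deviation result known to us is that of Dembo, Guionnet and Zeitouni (2003), for spectral measures of matrices with Gaussian entries. Döring and Eichelsbacher (2013) treat eigenvalue counts under moment matching. Guionnet and Zeitouni (2000) give Gaussian upper bounds for bounded or log-Sobolev entries, with constants that are not the limiting variance. Bordenave and Caputo (2014) and Groux (2017) show that, for stretched exponential tails, deviations of order $n$ are caused by a few large entries. That mechanism also underlies Theorem 1.2. We know of no earlier result giving the exact Gaussian rate throughout $a_n=o(n)$ for general sub-Gaussian entries, or a necessary and sufficient condition on the scale.

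We use the column martingale of Bai and Silverstein (2004) and, as Najim and Yao (2016) do, the Helffer–Sjöstrand formula. Reducing moderate deviations of a martingale to concentration of its conditional variance is standard [Dembo (1996)]. The main difficulty is that, for $a_n\gg\sqrt n$, a single scaled martingale difference is no longer small, so its exponential moment cannot be found by Taylor expansion. Lemma 2.3 deals with this.

We start the proof of Theorem 1.1 with some conventions. By rescaling $f$ we assume $\|T_n\|\le1$. We often omit the index $n$, and $C$ denotes constants that may change from line to line. Write $\Lambda(V)=\log\mathsf Ee^V$. Given numbers $s_n>0$, call a sequence of real variables $V_n$

- *$s_n$-moderate* if $\limsup_n\Lambda(pV_n)/s_n<\infty$ for every real $p$;
- *$s_n$-negligible* if $\limsup_n\Lambda(pV_n)/s_n\le0$ for every real $p$.

By Hölder's inequality $\Lambda$ is convex, so both classes are vector spaces.

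**LEMMA 1.1.** *If $V_n$ is $s_n$-moderate and $U_n$ is $s_n$-negligible, then $\Lambda(V_n+U_n)=\Lambda(V_n)+o(s_n)$.*

PROOF. For $0<\delta<1$, convexity gives
$$\Lambda(V+U)\le(1-\delta)\Lambda(V)+\tfrac\delta2\big(\Lambda(2V)+\Lambda(2U/\delta)\big).$$
Also $-\Lambda(V)\le\Lambda(-V)$. Hence $\Lambda(V+U)-\Lambda(V)\le(C\delta+o(1))s_n$, with $C$ independent of $\delta$. For the opposite inequality, replace $(V,U)$ by $(V+U,-U)$. $\square$

Next we truncate and standardize the entries. Let $\hat\xi=\xi I(|\xi|^2\le n)$, $\mu=\mathsf E\hat\xi$, $s^2=\mathsf E|\hat\xi-\mu|^2$ and $\xi_n=(\hat\xi-\mu)/s$. Then $|\mu|=O(n^{-3/2})$ and $1-s^2=o(1/n)$. Let $\nu$ be the number of entries with $|X_{ij}|^2>n$. Three changes are made to $X_n$.

- A perturbation of rank $k$ changes the eigenvalue counting function of $B_n$ by at most $k$ [Bai (1999)]. It therefore changes $L_n(f)$ by at most $k\int|f'|$. So truncation changes $L_n(f)$ by at most $C\nu$.
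- Subtracting $\mu$ changes $N^{-1/2}T_n^{1/2}X_n$ by at most $|\mu|\sqrt n$ in trace norm. This bounds the total displacement of the singular values [Mirsky (1960)]. As $t\mapsto f(t^2)$ is Lipschitz, $L_n(f)$ changes by $o(1)$.
- Dividing by $s$ changes $L_n(f)$ by at most $Cn|1-s^2|=o(1)$.

Let $p_n=\mathsf P(|\xi|^2>n)$. Then $n^2p_n\to0$, so $\mathsf E\nu^2\to0$. By (1.2), $n^2p_ne^{2Ca_n}$ is bounded for each $C$. Therefore
$$\Lambda(Ca_n\nu)\le nNp_ne^{Ca_n}\to0.$$
Thus the total change in $L_n(f)$ tends to zero in $L^2$, and $a_n$ times this change is $a_n^2$-negligible. By Lemma 1.1, it suffices to prove (i), for all $f\in\mathcal D$, with entries distributed as $\xi_n$. We use these entries through the end of Section 3.

Put $\theta=a_n/N$, so that $\theta\to0$. For large $n$ we have $|\xi_n|^2\le4W_n+1$. Hence $|\xi_n|^4$ is uniformly integrable. By (1.2) and the Cauchy–Schwarz inequality,
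$$\{|\xi_n|^4\exp(C\theta|\xi_n|^2)\}_n\ \text{ is uniformly integrable for every }C.\tag{1.4}$$

We now represent $\bar L_n(f)$ as a martingale. Write $z=u+iv$. Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. On the upper half-plane $\mathbb C^+$ define the complex measure
$$w_f(dz)=\frac i\pi\big[vf'''(u)\chi(v)+(f'(u)+ivf''(u))\chi'(v)\big]\,du\,dv .$$
The Helffer–Sjöstrand formula [Davies (1995), Section 2.2] gives $f'(\lambda)=\Re\int(\lambda-z)^{-1}w_f(dz)$. Let $B$ be nonnegative definite, let $r$ be a vector, and put $\gamma(z)=r^*(B-z)^{-1}r$. Then
$$\frac d{dt}\operatorname{tr}f(B+trr^*)=r^*f'(B+trr^*)r=\Re\int\frac{\gamma(z)}{1+t\gamma(z)}\,w_f(dz).$$
Integration over $0\le t\le1$ gives, with the principal logarithm,
$$\operatorname{tr}f(B+rr^*)-\operatorname{tr}f(B)=\Re\int\log(1+\gamma(z))\,w_f(dz).\tag{1.5}$$

Let $x_k$ be the $k$th column of $X_n$, and let $\mathsf E_k$ denote conditional expectation given $x_1,\dots,x_k$. Set
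$$B_{(k)}=B_n-N^{-1}T^{1/2}x_kx_k^*T^{1/2},\qquad R_k(z)=T^{1/2}(B_{(k)}-z)^{-1}T^{1/2},$$
$$D_k(w)=(\mathsf E_k-\mathsf E_{k-1})\,\Re\int\log\big(1+N^{-1}x_k^*R_k(z)x_k\big)\,w(dz),\qquad M_n(w)=\sum_{k=1}^ND_k(w).$$
Since $B_{(k)}$ does not involve $x_k$, (1.5) shows that $\bar L_n(f)=M_n(w_f)$. Sections 2 and 3 are devoted to the next lemma.

**LEMMA 1.2.** (i) *Let $w$ be a complex measure with compact support in $\mathbb C^+$. Then $\operatorname{Var}M_n(w)$ is bounded and*
$$\Lambda(a_nM_n(w))=\tfrac12a_n^2\big(\operatorname{Var}M_n(w)+o(1)\big).$$

(ii) *Let $w(dz)=ivg(u)I(0<v\le v_0)\,du\,dv$, where $v_0\le1$ and $g$ is real, bounded and compactly supported. Then, for each real $p$,*
$$\operatorname{Var}M_n(w)\le Cv_0,\qquad\Lambda(pa_nM_n(w))\le(Cp^2v_0+o(1))a_n^2,$$
*where $C$ does not depend on $p$ or $v_0$.*

Theorem 1.1 follows from this lemma. Split $w_f$ at $v=v_0=\delta^2\le\frac12$. Correspondingly write $\bar L_n(f)=M'+M''$, where (i) applies to $M'$ and (ii) to $M''$. One fixed choice of $\delta$ shows that $\sigma_n^2(f)$ is bounded. It follows that $|\operatorname{Var}M'-\sigma_n^2(f)|\le C\delta$ for every $\delta$. By convexity,
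$$\Lambda(a_n\bar L_n(f))\le(1-\delta)\Lambda\Big(\frac{a_nM'}{1-\delta}\Big)+\delta\Lambda\Big(\frac{a_nM''}\delta\Big),$$
$$\Lambda((1-\delta)a_nM')\le(1-\delta)\Lambda(a_n\bar L_n(f))+\delta\Lambda\Big(-\frac{(1-\delta)a_nM''}\delta\Big).$$
Apply the lemma, with multiples of the measure in part (i). This gives
$$\limsup_n\big|a_n^{-2}\Lambda(a_n\bar L_n(f))-\tfrac12\sigma_n^2(f)\big|\le C\delta .$$
Letting $\delta\to0$ proves (1.3).

For part (ii) of the theorem, apply (1.3) to $\sum t_jf_j$. The normalized logarithmic moment generating functions converge to $\frac12t^T\Sigma t$, which is finite and differentiable everywhere. The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] gives the assertion.

Section 2 studies one column, and Section 3 sums over the columns. Theorem 1.2 is proved in Section 4. Section 5 contains the remaining calculations.

## 2. Exponential moments of quadratic forms.

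Two known inequalities will be needed.

**LEMMA 2.1** [Chen, Dafnis and Paouris (2015), Theorem 1]. *Let $h_1,\dots,h_n$ be centered, jointly Gaussian vectors in $\mathbb R^2$. Suppose that their joint covariance matrix is at most $3$ times its block diagonal part, in the nonnegative definite order. Then, for measurable $g_i\ge0$,*
$$\mathsf E\prod_ig_i(h_i)\le\prod_i\big(\mathsf Eg_i(h_i)^3\big)^{1/3}.$$

**LEMMA 2.2** [a consequence of the bounded differences inequality of McDiarmid (1989)]. *Let $X$ have $m$ independent coordinates, and let $d_H$ be the Hamming distance. For a measurable set $\mathcal S$ and $t>0$,*
$$\mathsf P(X\in\mathcal S)\,\mathsf P(d_H(X,\mathcal S)\ge t)\le e^{-t^2/m}.$$

Let $x$ be a column of $X_n$, and put
$$\ell=a_n^2/N=\theta^2N,\qquad\varepsilon(R)=N^{-1}(x^*Rx-\operatorname{tr}R).$$
Write $\kappa=\mathsf E\xi_n^2$ and $\mu_4=\mathsf E|\xi_n|^4$. For Hermitian $A$, direct expansion gives
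$$\Gamma(A):=\operatorname{Var}(x^*Ax)=(\mu_4-1)\sum_iA_{ii}^2+\sum_{i\ne j}\big(|A_{ij}|^2+|\kappa|^2\Re A_{ij}^2\big)\le C\|A\|_F^2,\tag{2.1}$$
where $\|\cdot\|_F$ is the Frobenius norm. All estimates in this section are uniform in the matrices involved. To prove such an estimate it suffices to consider an arbitrary sequence of matrices, so Lemma 1.1 may be used.

**LEMMA 2.3.** *For each $K>0$, uniformly over Hermitian $A$ with $\|A\|\le K$,*
$$\Lambda(a_n\varepsilon(A))=\tfrac12\theta^2\Gamma(A)+o(\ell).$$

PROOF. We linearize the quadratic form by a Gaussian integral, a device familiar from proofs of the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. Let $S=A+2KI$, so that $KI\le S\le3KI$. Let $h$ be a circular complex Gaussian vector with $\mathsf Ehh^*=S$, independent of $x$. Since $\mathsf E_h\exp(2\sqrt\theta\,\Re h^*x)=\exp(\theta x^*Sx)$,
$$\mathsf Ee^{\theta x^*Ax}=\mathsf E\prod_{i=1}^n\psi(h_i),\qquad\psi(y)=\mathsf E\exp(\sqrt\theta\,\zeta-\theta\omega),\tag{2.2}$$
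where $y\in\mathbb C$, $\zeta=2\Re(\bar y\xi_n)$ and $\omega=2K|\xi_n|^2$.

Expand $F(t)=\exp(t\zeta-t^2\omega)$ to fourth order at $t=0$. For every $\epsilon>0$ and $0\le t\le\sqrt\theta$, we have $2t|y||\xi_n|\le\epsilon|y|^2+\theta|\xi_n|^2/\epsilon$. Absorbing polynomial factors into the exponential, we get
$$|F^{(4)}(t)|\le C_\epsilon|\xi_n|^4\exp\big(\epsilon|y|^2+C_\epsilon\theta|\xi_n|^2\big).$$
Moreover $F^{(4)}(t)-F^{(4)}(0)\to0$ as $t\to0$, uniformly for bounded $y$ and $\xi_n$. Hence, by (1.4),
$$\psi(y)=1+\theta\alpha_2(y)+\theta^{3/2}\alpha_3(y)+\theta^2\alpha_4(y)+\theta^2r_n(y),$$
where
$$\alpha_2(y)=|y|^2+\Re(\kappa\bar y^2)-2K,\qquad\alpha_3=\mathsf E(\zeta^3/6-\zeta\omega),\qquad\alpha_4=\mathsf E(\zeta^4/24-\zeta^2\omega/2+\omega^2/2).$$
The remainder satisfies
$$r_n\to0\text{ locally uniformly},\qquad|r_n(y)|\le C_\epsilon e^{\epsilon|y|^2}\text{ for every }\epsilon>0.\tag{2.3}$$

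By Jensen's inequality, $\psi\ge e^{-2K\theta}\ge\frac12$ for large $n$. On $[\frac12,\infty)$ we have $\log\psi=(\psi-1)-\frac12(\psi-1)^2+O(|\psi-1|^3)$. Therefore
$$\varphi:=\log\psi-\theta\alpha_2=\theta^{3/2}\alpha_3+\theta^2(\alpha_4-\tfrac12\alpha_2^2)+\theta^2\tilde r_n,$$
where $\tilde r_n$ also satisfies (2.3). The function $\alpha_3$ is odd, and $K\le\mathsf E|h_i|^2\le3K$. Thus, uniformly in $i$,
$$\mathsf E\varphi(h_i)=\theta^2\,\mathsf E(\alpha_4-\tfrac12\alpha_2^2)(h_i)+o(\theta^2).\tag{2.4}$$

For every $\epsilon>0$ and large $n$, we have the two bounds
$$|\varphi(y)|\le C_\epsilon\theta^{3/2}e^{\epsilon|y|^2},\qquad|\varphi(y)|\le C_\epsilon+\epsilon|y|^2 .$$
The second follows from $\frac12\le\psi\le C_\epsilon e^{\epsilon|y|^2}$. For fixed $p$, choose $\epsilon$ small and use $\log t\le t-1$ to obtain
$$\Lambda\big(p(\varphi(h_i)-\mathsf E\varphi(h_i))\big)\le p^2\,\mathsf E\big[\varphi(h_i)^2e^{|p\varphi(h_i)|}\big]=O(\theta^3).$$
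Since $S\le3\operatorname{diag}S$, Lemma 2.1 applies to the $h_i$. It shows that $U=\sum_i(\varphi(h_i)-\mathsf E\varphi(h_i))$ satisfies $\Lambda(pU)\le C_p\theta^3n$. So $U$ is $\ell$-negligible.

Next, $\mathsf E\alpha_2(h_i)=A_{ii}$. The variable $Z=\sum_i(\alpha_2(h_i)-A_{ii})$ is a centered quadratic form, with a matrix of bounded norm, in $2n$ independent standard normal variables. Diagonalizing it gives
$$\Lambda(p\theta Z)=\tfrac12p^2\theta^2\operatorname{Var}Z+O(\theta^3n),\qquad\operatorname{Var}Z=O(n).$$
By (2.2), (2.4) and Lemma 1.1,
$$\Lambda(a_n\varepsilon(A))=\Lambda(\theta Z+U)+\sum_i\mathsf E\varphi(h_i)=\theta^2\Big[\tfrac12\operatorname{Var}Z+\sum_i\mathsf E(\alpha_4-\tfrac12\alpha_2^2)(h_i)\Big]+o(\ell).$$

It remains to evaluate the bracket. Given $\xi_n$, the variable $2\Re(\bar h_i\xi_n)$ is centered normal with variance $2S_{ii}|\xi_n|^2$. Hence
$$\mathsf E\alpha_4(h_i)=\tfrac12\mu_4(S_{ii}-2K)^2=\tfrac12\mu_4A_{ii}^2 .$$
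Also $\mathsf E\alpha_2(h_i)^2=\operatorname{Var}\alpha_2(h_i)+A_{ii}^2$. For $i\neq j$, Wick's formula gives
$$\operatorname{Cov}(\alpha_2(h_i),\alpha_2(h_j))=|A_{ij}|^2+|\kappa|^2\Re A_{ij}^2 .$$
The terms $\operatorname{Var}\alpha_2(h_i)$ cancel, and by (2.1) the bracket equals $\frac12\Gamma(A)$. $\square$

In particular, there is a constant $C_0$ such that, for each fixed real $t$ and uniformly over Hermitian $R$ with $\|R\|\le1$,
$$\Lambda(ta_n\varepsilon(R))\le(C_0t^2+o(1))\ell.\tag{2.5}$$

The next lemma controls the nonlinear part of a martingale difference. Put $d(y)=\min(|y|,|y|^2)$.

**LEMMA 2.4.** *Let $(R_\omega)$ be a measurable family of matrices with $\|R_\omega\|\le1$. Let $\pi$ be a measure of total mass at most $K$ on the index set, and let $U$ be a real function of $x$. The following hold uniformly, for fixed $K$ and $p$.*

(i) *If $|U|\le\int|\varepsilon(R_\omega)|\,d\pi$, then*
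$$\operatorname{Var}U\le CK^2/N,\qquad\Lambda(pa_n(U-\mathsf EU))\le(Cp^2K^2+o(1))\ell,$$
*with $C$ independent of $K$ and $p$.*

(ii) *If $|U|\le\int d(\varepsilon(R_\omega))\,d\pi$, then $\mathsf EU^2=o(1/N)$, and $a_n(U-\mathsf EU)$ is $\ell$-negligible.*

PROOF. Split each $R_\omega$ into its Hermitian and skew-Hermitian parts and enlarge $K$ by an absolute factor. We may then assume that $\varepsilon_\omega=\varepsilon(R_\omega)$ is real and that $\pi$ has mass exactly $K$. By (2.1), $\mathsf E\varepsilon_\omega^2\le C/N$.

(i) The variance bound is immediate. Let $U'$ be an independent copy of $U$. Repeated use of Jensen's inequality gives
$$\mathsf Ee^{pa_n(U-\mathsf EU)}\le\mathsf E\cosh(pa_n(U-U'))\le\mathsf E\cosh(2pa_nU)\le\sup_\omega\mathsf E\cosh(2pKa_n\varepsilon_\omega).$$
Now apply (2.5).

(ii) By passing to subsequences, it suffices to treat bounded $a_n$ and $a_n\to\infty$.

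Suppose first that $a_n$ is bounded. Let $\phi(y)=e^y-1-y$, and choose $P>0$ with $P\ge|p|Ka_n$ for all $n$. Then
$$\Lambda(pa_n(U-\mathsf EU))\le\mathsf E\phi(P|U|/K)\le\sup_\omega\mathsf E\phi(Pd(\varepsilon_\omega))\le C_P\sup_\omega\mathsf E\big[\cosh(P\varepsilon_\omega)-1-\tfrac12P^2\varepsilon_\omega^2\big].$$
By Lemma 2.3, $\mathsf Ee^{\pm P\varepsilon_\omega}=1+\frac12P^2\mathsf E\varepsilon_\omega^2+o(1/N)$. So the right side is $o(1/N)$, which proves negligibility. Since $\phi(y)\ge y^2/2$ for $y\ge0$, we also get $\mathsf EU^2=o(1/N)$. This last assertion does not involve $a_n$, and (1.4) remains true when $a_n$ is replaced by $1$. It therefore holds in all cases.

Suppose now that $a_n\to\infty$. Then $a_n|\mathsf EU|=O(a_n/N)=o(\ell)$. By Jensen's inequality it suffices to show that $\Lambda(pa_nd(\varepsilon_\omega))\le o(\ell)$ for each $p>0$. Fix $\delta\in(0,1)$ and put $b=\delta/(4p)$. For large $n$ and all real $y$,
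$$e^{pa_nd(y)}\le\cosh(\delta a_ny)+4e^{-ba_n}\big[\cosh((p+1)a_ny)-1\big].\tag{2.6}$$
Indeed, if $|y|\le b$ and $a_n\ge4p/\delta^2$, then
$$pa_nd(y)\le\tfrac14d(\delta a_ny)\le\log\cosh(\delta a_ny).$$
If $|y|>b$, the left side of (2.6) is at most $e^{-ba_n}e^{(p+1)a_n|y|}$, and $e^t\le4(\cosh t-1)$ for $t\ge2$.

Taking expectations in (2.6) and using (2.5) gives
$$\Lambda(pa_nd(\varepsilon_\omega))\le(C_0\delta^2+o(1))\ell+4e^{-ba_n}\big(e^{C_p\ell}-1\big).$$
The last term is $o(\ell)$, because $a_n\to\infty$ and $\ell=o(a_n)$. Since $\delta$ is arbitrary, the proof is complete. $\square$

## 3. Exponential moments of $M_n(w)$.

We first prove the concentration estimate that will be applied to the conditional variance of the martingale.

**LEMMA 3.1.** *Let $V_n$ be real functions on $\mathbb C^{n\times N}$ satisfying*
$$|V_n|\le K,\qquad|V_n(X)-V_n(X')|\le KN^{-1}\|X-X'\|_F .$$
*Then $a_n^2(V_n(X_n)-\mathsf EV_n(X_n))$ is $a_n^2$-negligible.*

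PROOF. Fix $\epsilon>0$. Choose $L$ such that $\mathsf E|\xi_n|^2I(|\xi_n|>L)\le\epsilon^2$ for all $n$, and let
$$\mathcal G=\Big\{X:\sum_{i,j}|X_{ij}|^2I(|X_{ij}|>L)\le3\epsilon^2nN\Big\}.$$
By (1.4), for large $n$,
$$\mathsf E\exp\{\theta|\xi_n|^2I(|\xi_n|>L)\}\le1+\theta\epsilon^2+C\theta^2\le e^{2\theta\epsilon^2}.$$
Markov's inequality then gives $\mathsf P(X_n\notin\mathcal G)\le\exp(-\epsilon^2na_n)$.

Let $\delta=\epsilon^2/L^2$. If $X,X'\in\mathcal G$ differ in at most $\delta nN$ entries, then
$$\|X-X'\|_F^2\le4L^2\delta nN+12\epsilon^2nN=16\epsilon^2nN.$$
Hence $|V_n(X)-V_n(X')|\le C\epsilon$, with $C$ independent of $\epsilon$.

Let $m_n$ be a median of $V_n(X_n)$. For large $n$, both $\mathcal G\cap\{V_n\le m_n\}$ and $\mathcal G\cap\{V_n\ge m_n\}$ have probability at least $\frac13$. Applying Lemma 2.2 to these two sets gives
$$\mathsf P(|V_n-m_n|>C\epsilon)\le e^{-\epsilon^2na_n}+6e^{-\delta^2nN}.$$
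Since $a_n=o(n)$, the right side is $o(e^{-Pa_n^2})$ for every $P$. As $V_n$ is bounded, it follows that $\mathsf EV_n-m_n\to0$ and
$$\limsup_na_n^{-2}\Lambda\big(pa_n^2(V_n-\mathsf EV_n)\big)\le C|p|\epsilon .$$
Let $\epsilon\to0$. $\square$

We turn to Lemma 1.2. Fix $k$ and the columns $x_1,\dots,x_{k-1}$. Regard $D_k(w)$ as a function of $x=x_k$, and let $\mathsf E'$ denote integration over $x_{k+1},\dots,x_N$. The matrix $R=R_k(z)$ does not depend on $x$, and $\|vR\|\le1$. Put
$$\Phi=1+N^{-1}x^*Rx,\qquad\Phi_0=1+N^{-1}\operatorname{tr}R,\qquad\text{so that}\quad\Phi-\Phi_0=v^{-1}\varepsilon(vR).$$
For $\lambda\ge0$ we have $\Im(\lambda-z)^{-1}>0$ and $\Im\big(z/(\lambda-z)\big)\ge0$. Hence $\Phi$ and $\Phi_0$ lie in the convex set
$$\{y:\Im y\ge0,\ \Im(zy)\ge v\}.\tag{3.1}$$
On this set $|y|\ge v/|z|$, and the principal logarithm is analytic in a neighborhood of it.

PROOF OF LEMMA 1.2(ii). Here $D_k(w)$ is the centered version of
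$$U(x)=-\mathsf E'\int_0^{v_0}\!\!\int vg(u)(\arg\Phi-\arg\Phi_0)\,du\,dv .$$
Both arguments lie in $[0,\pi]$, so $|\arg\Phi-\arg\Phi_0|\le\pi|\Phi-\Phi_0|/|\Phi_0|$. Therefore
$$|U(x)|\le\pi\,\mathsf E'\int_0^{v_0}\!\!\int\frac{|g(u)|}{|\Phi_0(z)|}\,|\varepsilon(vR)|\,du\,dv.\tag{3.2}$$

The function $m(z)=-1/(z\Phi_0(z))$ is analytic, maps $\mathbb C^+$ into itself, and satisfies $-iv\,m(iv)\to1$ as $v\to\infty$. It is thus the Stieltjes transform of a probability measure. Consequently $\int|m(u+iv)|^2du\le\pi/v$. Since $g$ is bounded with compact support,
$$\int\frac{|g(u)|}{|\Phi_0(u+iv)|}\,du\le Cv^{-1/2},\qquad0<v\le1,$$
whatever the values of the other columns.

So (3.2) has the form required in Lemma 2.4(i), with $K=C\sqrt{v_0}$. The index $\omega$ consists of $z$ and the columns $x_{k+1},\dots,x_N$. We obtain, uniformly in $k$ and in the earlier columns,
$$\mathsf E_{k-1}D_k^2\le Cv_0/N,\qquad\log\mathsf E_{k-1}e^{pa_nD_k}\le(Cp^2v_0+o(1))\ell .$$
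Sum the first bound over $k$ and iterate the second. $\square$

PROOF OF LEMMA 1.2(i). Now $z$ ranges over a compact subset of $\mathbb C^+$, on which constants may depend. Taylor's formula of first and second order on the set (3.1) gives
$$\Big|\log\Phi-\log\Phi_0-\frac{\Phi-\Phi_0}{\Phi_0}\Big|\le C\,d(\varepsilon(vR)).$$
Let $A_k$ be the Hermitian part of $\mathsf E'\int\Phi_0(z)^{-1}R_k(z)\,w(dz)$. It is a function of $x_1,\dots,x_{k-1}$, and $\|A_k\|\le C$. We then have
$$D_k(w)=\varepsilon(A_k)+U-\mathsf E_{k-1}U,$$
where $U$ satisfies the hypothesis of Lemma 2.4(ii). Lemmas 2.3, 2.4(ii) and 1.1 give, for each real $p$,
$$\log\mathsf E_{k-1}e^{pa_nD_k}=\tfrac12p^2\theta^2\Gamma(A_k)+o(\ell),\qquad\mathsf E_{k-1}D_k^2=N^{-2}\Gamma(A_k)+o(1/N).\tag{3.3}$$
The errors are uniform in $k$ and in the earlier columns.

Set
$$V_n=N^{-2}\sum_{k=1}^N\Gamma(A_k).$$
By (2.1), $0\le V_n\le C$. By (3.3), $\operatorname{Var}M_n(w)=\mathsf EV_n+o(1)$. The product of the variables $e^{pa_nD_k}/\mathsf E_{k-1}e^{pa_nD_k}$ has mean one, so (3.3) also gives
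$$\Lambda\big(pa_nM_n(w)-\tfrac12p^2a_n^2V_n\big)=o(a_n^2).\tag{3.4}$$
As $V_n$ is bounded, $a_nM_n(w)$ is $a_n^2$-moderate. The same holds for $a_nM_n(w)-\frac12a_n^2V_n$.

We claim that $V_n$ satisfies the Lipschitz condition of Lemma 3.1. For matrices $Y,Y'$ of the same size, let $G=(YY^*-z)^{-1}$ and $G'=(Y'Y'^*-z)^{-1}$. Then
$$G-G'=G(Y'-Y)Y'^*G'+GY(Y'-Y)^*G'.$$
The norms $\|GY\|$ and $\|Y'^*G'\|$ are at most $\sup_{\lambda\ge0}\sqrt\lambda/|\lambda-z|\le C$. Thus $\|G-G'\|_F\le C\|Y-Y'\|_F$.

It follows that replacing $X$ by $X'$ changes $R_k(z)$ by at most $CN^{-1/2}\|X-X'\|_F$ in Frobenius norm. It changes $\Phi_0$ by at most $CN^{-1}\|X-X'\|_F$. Since $|\Phi_0|^{-1}\le C$ and $\|R_k\|_F\le C\sqrt N$,
$$\|A_k(X)-A_k(X')\|_F\le CN^{-1/2}\|X-X'\|_F .$$
Finally, $\Gamma$ is a nonnegative quadratic form bounded as in (2.1), and $\|A_k\|_F\le C\sqrt N$. Hence
$$|\Gamma(A_k(X))-\Gamma(A_k(X'))|\le C\|X-X'\|_F ,$$
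and the claim follows on summing over $k$.

By Lemma 3.1, $a_n^2(V_n-\mathsf EV_n)$ is $a_n^2$-negligible. By Lemma 1.1 we may therefore replace $V_n$ by $\mathsf EV_n$ in (3.4) with $p=1$. This proves the assertion, and with it Theorem 1.1. $\square$

## 4. Necessity of (1.2).

We return to the untruncated entries and prove Theorem 1.2. We may assume that $\|T_n\|\le1$ and $\operatorname{tr}T_n\ge\delta n$ for some $\delta\in(0,1)$. Put
$$\rho=2+\sqrt c,\qquad R=\frac{100\rho^2}{\delta c},\qquad\tau=\frac n{a_n}\to\infty .$$
By Yin, Bai and Krishnaiah (1988), $\mathsf P(\|X_n\|\le\rho\sqrt N)\to1$. By Theorem 1.1 with scale $1$, $\sigma_n^2(f)$ is bounded for each $f\in\mathcal D$.

Suppose that (1.2) fails for $C=C_1$, and let $C_2=2C_1+1$. The event $\{|\xi|^2>\tau\}$ is covered by events $\mathcal A$ of two kinds, each carrying a parameter $\gamma$:

- first kind: $\mathcal A=\{\gamma\tau<|\xi|^2\le2\gamma\tau\}$, with $\gamma=1,2,4,\dots$ and $\gamma\le Ra_n$;
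- second kind: $\mathcal A=\{|\xi|^2>Rn\}$, with $\gamma=a_n$.

If all of them satisfied $\mathsf P(\mathcal A)\le\tau^{-2}e^{-C_2\gamma}$, the expectation in (1.2) would be at most
$$e^{C_1}\mathsf E|\xi|^4+\sum_{j\ge0}4^{j+1}e^{-2^j}+a_n^2e^{-a_n},$$
which is bounded. Hence, along a subsequence, there are events $\mathcal A$, all of the same kind, with
$$p:=\mathsf P(\mathcal A)>\tau^{-2}e^{-C_2\gamma}.\tag{4.1}$$
We work along this subsequence.

Fix $K\ge2$ and put $q=K/(\gamma\tau^2)$, which tends to zero. Mark each position $(i,j)$ independently with probability $q$. Obtain $X'$ from $X=X_n$ by replacing the marked entries with independent variables $Z_{ij}$, distributed as $\xi$ conditioned on $\mathcal A$.

The law of an entry of $X'$ has density $1-q+(q/p)I_{\mathcal A}$ with respect to the law of $\xi$. Its relative entropy is at most $(p+q)\log(1+q/p)$. This is at most $2q$ if $p\ge q$. If $p<q$, it is at most $2q(\log(1+K)+C_2\gamma)$ by (4.1). Thus the relative entropy $\mathcal H$ of the law of $X'$ with respect to that of $X$ satisfies
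$$\mathcal H\le C\,a_n^2K\log K,\tag{4.2}$$
with $C$ independent of $K$.

Write $L(Y)$ for the statistic $L_n(f)$ computed from a data matrix $Y$, and $B(Y)$ for the corresponding matrix $B_n$. We shall find $f$ and $c_1>0$, both independent of $K$, such that for large $n$
$$\mathsf P\big(L(X')-\mathsf EL(X)\ge c_1Ka_n\big)\ge\tfrac12.\tag{4.3}$$
This suffices. For any measurable set $\mathcal E$, the entropy inequality gives
$$\mathsf P(X'\in\mathcal E)\log\frac1{\mathsf P(X\in\mathcal E)}\le\mathcal H+\log2 .$$
Together with (4.2) and (4.3), it yields $\mathsf P(\bar L_n(f)\ge c_1Ka_n)\ge\exp(-Ca_n^2K\log K)$. This is the asserted lower bound. If (1.3) held for all multiples of $f$, Markov's inequality would bound the same upper limit by $-c'y^2$ for some $c'>0$. That is impossible for large $y$.

*Events of the first kind.* Note that
$$q\gamma\tau=Ka_n/n,\qquad q(\gamma\tau)^2\le KRa_n .$$
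Let $X^\circ=X'-\mathsf EX'$. Its entries are i.i.d. and centered, with fourth moment $O(a_n)$. For large $n$ their variance is at least
$$1-q+q(1-q)\mathsf E|Z_{11}|^2\ge1+\frac{Ka_n}{2n}.$$
Hence $\mathsf E\operatorname{tr}B(X^\circ)-\mathsf E\operatorname{tr}B(X)\ge\delta Ka_n/2$. Both traces are sums of independent quadratic forms, and their variances are $O(a_n)$. So, with probability tending to one,
$$\operatorname{tr}B(X^\circ)-\operatorname{tr}B(X)\ge\delta Ka_n/3.\tag{4.4}$$

The matrix $\Delta=X^\circ-X$ has i.i.d. centered entries. For large $n$,
$$\mathsf E|\Delta_{11}|^2\le CKa_n/n,\qquad\mathsf E|\Delta_{11}|^4\le CKRa_n,$$
with absolute constants. Since $a_n=o(n)$, it follows that for large $n$
$$N^{-2}\mathsf E\operatorname{tr}(\Delta\Delta^*)^2\le\frac nN\Big(\mathsf E|\Delta_{11}|^4+(n+N)(\mathsf E|\Delta_{11}|^2)^2\Big)\le C_3KRa_n,\tag{4.5}$$
where $C_3$ depends only on $c$.

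Let $b\ge4\rho^2$. Choose a smooth nondecreasing $f\in\mathcal D$ with $f(t)=t$ on $[0,b]$. Then $f(t)\ge t-(t-b)_+$ for $t\ge0$. Suppose $\|X\|\le\rho\sqrt N$, so that $L(X)=\operatorname{tr}B(X)$. Let $\lambda_j$ be the eigenvalues of $B(X^\circ)$ and $d_j$ the singular values of $\Delta/\sqrt N$, both in decreasing order and padded with zeros. Weyl's inequality gives $\sqrt{\lambda_j}\le\rho+d_j$. Hence $(\lambda_j-b)_+$ vanishes if $d_j\le\sqrt b/2$, and otherwise it is at most $4d_j^2\le16d_j^4/b$. Therefore
$$L(X^\circ)-L(X)\ge\operatorname{tr}B(X^\circ)-\operatorname{tr}B(X)-\frac{16}{bN^2}\operatorname{tr}(\Delta\Delta^*)^2 .$$
By (4.5) and Markov's inequality, with probability at least $\frac34$ the last term is at most $64C_3KRa_n/b$. Choose $b$, independently of $K$, so that this is at most $\delta Ka_n/12$. With (4.4) we get $L(X^\circ)-L(X)\ge\delta Ka_n/4$ with probability at least $\frac34-o(1)$.

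Finally, $X'-X^\circ$ has rank at most one, so $|L(X')-L(X^\circ)|\le C$. Also $L(X)-\mathsf EL(X)$ is tight. Thus (4.3) holds with $c_1=\delta/5$.

*Events of the second kind.* Here $q=Ka_n/n^2$. Call row $i$ *good* if $T_{ii}\ge\delta/2$. There are at least $\delta n/2$ good rows. The number of marks in good rows is binomial, with mean at least $\delta nNq/2\to\infty$. The expected number of marks that share a row or column with another mark is at most $nN(n+N)q^2=o(a_n)$.

Let $m$ be the number of marks that lie in good rows and are alone in their row and column. With probability tending to one,
$$m\ge\delta Ka_n/(5c).$$
Let $\mathcal I$ and $\mathcal J$ be the rows and columns of these marks. The columns of $N^{-1/2}T^{1/2}X'$ indexed by $\mathcal J$, suitably ordered, form the matrix
$$N^{-1/2}T^{1/2}E_{\mathcal I}Z+Y.$$
Here $E_{\mathcal I}$ consists of the coordinate vectors indexed by $\mathcal I$, and $Z$ is diagonal with entries of modulus greater than $\sqrt{Rn}$. The matrix $Y$ comes from the same columns of $X$, with the $m$ marked entries set to zero. Thus $\|Y\|\le2\rho$ when $\|X\|\le\rho\sqrt N$.

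The matrix $E_{\mathcal I}^*TE_{\mathcal I}$ has norm at most $1$ and trace at least $\delta m/2$. So at least $\delta m/4$ of its eigenvalues are at least $\delta/4$. Consequently $N^{-1/2}T^{1/2}E_{\mathcal I}Z$ has at least $\delta m/4$ singular values that are at least $(\delta Rn/4N)^{1/2}$. For large $n$ this number exceeds $4\rho$. By Weyl's inequality and interlacing, $B(X')$ has at least $\delta m/4$ eigenvalues that are at least $4\rho^2$.

Choose a smooth nondecreasing $f$ equal to $0$ on $(-\infty,\rho^2]$ and to $1$ on $[4\rho^2,\infty)$. Then $L(X')\ge\delta^2Ka_n/(20c)$ with probability tending to one. On the other hand, $L(X)=0$ with probability tending to one, and its variance is bounded. Hence $\mathsf EL(X)=O(1)$. This proves (4.3) with $c_1=\delta^2/(21c)$, and completes the proof of Theorem 1.2. $\square$

## 5. Some consequences and calculations.

We first verify the ranges listed in Section 1. If $a_n$ is bounded, (1.2) follows from $W_n\le n$ and $\mathsf E|\xi|^4<\infty$.

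By concavity, $\log(1+W_n)\ge(W_n/n)\log(1+n)$. Therefore
$$\exp(Ca_nW_n/n)\le(1+|\xi|^2)^{Ca_n/\log(1+n)}.$$
If $a_n=o(\log n)$, the exponent tends to zero. So any finite moment of order $p>4$ gives (1.2).

For $0<\alpha\le2$ we have $W_n/n\le(W_n/n)^{\alpha/2}$, and hence
$$Ca_nW_n/n\le Ca_nn^{-\alpha/2}|\xi|^\alpha .$$
Thus (1.2) holds if $a_n=o(n^{\alpha/2})$ and $\mathsf E\exp(b|\xi|^\alpha)<\infty$ for some $b>0$.

Conversely, (1.2) implies that $n^2e^{Ca_n}\mathsf P(|\xi|>\sqrt n)$ is bounded for every $C$. If $\mathsf P(|\xi|>t)\ge t^{-p}$ for some $p$ and all large $t$, this forces $a_n=o(\log n)$. If $\mathsf P(|\xi|>t)\ge\exp(-bt^\alpha)$ for some $b$ and all large $t$, it forces $a_n=o(n^{\alpha/2})$.

It remains to prove Corollary 1.1. Apply (1.3) to $tf$ with $a_n=1$. This gives $\sup_n\mathsf Ee^{t\bar L_n(f)}<\infty$ for every real $t$. The difference $\int f\,dG_n-\bar L_n(f)$ is nonrandom. It is bounded, because $\bar L_n(f)$ is tight and so is $\int f\,dG_n$, by the theorem of Bai and Silverstein (2004). This proves the first assertion.

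Consequently every power and every exponential of $\int f\,dG_n$ is uniformly integrable. In the cases (RG) and (CG), weak convergence to $X_f$ therefore gives convergence of the Laplace transforms, and also $\sigma_n^2(f)\to\operatorname{Var}X_f$. The tail estimate now follows from Theorem 1.1(ii), since a bounded change of centering has no effect at a scale $a_n\to\infty$. $\square$
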